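# Universality of LOCC: Simulating Channel Access and Measurement Restrictions with Bipartite States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free conditional min-entropy (FCME) of Ji and Chitambar measures the uncertainty of an observer confined to the free operations of a resource theory. We show that one restriction, local operations and classical communication (LOCC) between two laboratories, reproduces a broad range of others with arbitrarily small error. First, for any fixed $k$, quantum channels can be encoded in separable states so that LOCC access to $k$ such states is equivalent to one adaptive use of each channel. The encoding is nonexplicit and its size grows polynomially with $k$, while the number of rounds and the local computations are unlimited. Second, every closed and convex set of measurements with a fixed finite outcome set, if closed under postprocessing, is approximated by the LOCC measurements that follow one fixed channel. Third, when the guessed variable is classical, four axioms characterize the limits of guessing probabilities under LOCC, separable, or positive-partial-transpose measurements. These axioms hold in every generalized probabilistic theory. In particular, a large FCME alone does not permit privacy amplification against such observers.

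## I. Introduction

A quantum resource theory (QRT) describes what can be achieved with a prescribed set of free operations [1]. A static theory manipulates states, and a dynamic theory manipulates channels. Since a state is a channel with a trivial input, static theories are usually regarded as special cases of dynamic ones.

An operational restriction also limits what an observer can learn. Ji and Chitambar [2] quantified this with the free conditional min-entropy (FCME), in which the observer's guess must be produced by a free operation (see also [3]). Their dynamic version generalizes Gour's conditional min-entropy of channels [4]. They asked which axioms govern free entropies, and how these entropies relate to those of generalized probabilistic theories (GPTs) [5], [6]. Both questions concern how much of quantum information theory survives when the observer is restricted.

The standard example of a restriction is local operations and classical communication (LOCC). Data hiding shows that it can conceal information almost completely [7], [8], an effect that has also been studied within GPTs [9]. Much finer control is needed to prescribe which pieces of information can be read, which choices exclude one another, and in what order the choices can be made.

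In this work we obtain such control. An LOCC observer of a suitable bipartite state can be placed in the position of someone who queries a channel, measures a system in another resource theory, or measures a system in a GPT.

### A. Main contribution

We establish three results.

- **Channel access is realized by separable states.** For fixed $k$ and any positive error, LOCC on $k$ encoded states is equivalent to one adaptive use of each encoded channel (Theorem 1). The encoding is nonexplicit and depends on $k$. The equivalence tolerates a prescribed amount of shared entanglement.
- **LOCC is universal among measurement restrictions.** Fix a finite outcome set. Any closed and convex set of measurements that is closed under postprocessing is approximated by LOCC after one encoding channel (Theorem 2).
- **Guessing probabilities admit a complete axiomatization.** For finite families of states and a classical guessed variable, we characterize the limits of the guessing probabilities of locally restricted observers (Theorem 4). The proof uses an explicit memory made of Bell pairs (Theorem 3).

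The last result answers the two questions above for the min-entropy of a classical variable.

### B. Organization of the paper

Section II fixes the notation. Sections III, IV, and V present the three results and compare them with earlier work. Section VI discusses limitations and open questions. The longer proofs are in the appendices.

## II. Preliminaries

### A. Systems and restricted observers

All systems are finite dimensional, and $[n]=\{1,\dots,n\}$. A dynamic system $A\equiv A_0\to A_1$ has input dimension $d_0$ and output dimension $d_1$. We write $\pi$ for the uniform state and $\varphi_+$ for the maximally entangled state. The *effect* of a completely positive map $\mathcal N$ is $\mathcal N^\dagger[I]$, and its operator norm equals $\|\mathcal N\|_\diamond$. Measurements are regarded as channels with classical outputs.

Alice holds a system $E$ and Bob holds a system $F$. A *finite LOCC protocol* has finitely many rounds and finitely many outcomes in each round. An *LOCC operation* is a limit of finite protocols [10]. Throughout, the output belongs to Alice.

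A measurement is separable (SEP) if its elements are separable. It is PPT if their partial transposes, denoted by $(\cdot)^\Gamma$, are positive. We have $\mathrm{LOCC}\subseteq\mathrm{SEP}\subseteq\mathrm{PPT}$.

### B. Free conditional min-entropy

Let $\rho^{SZ}=\sum_z\rho_z\otimes|z\rangle\langle z|$ be a state with $Z$ classical. In a closed and convex QRT with free operations $\mathcal O$, the FCME satisfies [2, Sec. IV]

$$2^{-H^{\mathcal O}_{\min}(Z|S)_\rho}=\max_{\{M_z\}\text{ free}}\ \sum_z\mathrm{tr}[M_z\rho_z].\tag{1}$$

### C. Adaptive strategies

**Definition 1.** A *strategy* with $k$ slots is a quantum circuit with memory that proceeds in steps. At each step it applies an instrument. The outcome tells it either to stop and produce its output, or to send a subsystem through a specified slot that has not yet been used. Inserting channels $\Lambda_1,\dots,\Lambda_k$ gives a channel $\Theta\{\Lambda_1,\dots,\Lambda_k\}$.

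A strategy with one slot is a superchannel [4].

## III. Static Realization of Dynamic Resources

### A. Encoding channels in separable states

**Theorem 1.** Let $A$ be a dynamic system, let $k,w\ge1$ be integers, and let $\varepsilon\in(0,1)$. There is an assignment $\Lambda\mapsto\rho_\Lambda$ of a separable state on $EF$ to each channel in $A$ with the following properties.

1. *Retrieval.* There is an LOCC protocol $\mathcal R$ with two messages, in which Alice holds the input $A_0$, such that for every $\Lambda$,
$$\|\mathcal R[\,\cdot\otimes\rho_\Lambda]-\Lambda\|_\diamond\le\varepsilon.$$

2. *Simulation.* Let $W=W_1W_2$ have dimension at most $w$. For every LOCC operation $\Psi$ on $W_1E^k:W_2F^k$, there is a strategy $\Theta$ with input $W$ such that for all $\Lambda_1,\dots,\Lambda_k$,
$$\big\|\Psi[\,\cdot\otimes\rho_{\Lambda_1}\otimes\cdots\otimes\rho_{\Lambda_k}]-\Theta\{\Lambda_1,\dots,\Lambda_k\}\big\|_\diamond\le\varepsilon.$$

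The number of qubits in $EF$ is polynomial in $k$, $d_0$, $\log d_1$, $\log w$, and $1/\varepsilon$.

We prove Theorem 1 in Appendices A–C. The strategy depends on $\Psi$ but not on the channels. Each party may act jointly on all of its systems, and the error does not depend on the number of rounds. Since $W$ may hold entanglement, the theorem also covers a prescribed amount of quantum communication.

**Corollary 1.** Let $\{p_x,\Lambda_x\}$ be a finite ensemble of channels, and let $P_k$ be the optimal probability of identifying $x$ with $k$ adaptive uses of $\Lambda_x$. Then the state $\sum_xp_x\rho_{\Lambda_x}^{\otimes k}\otimes|x\rangle\langle x|$ satisfies

$$\Big|2^{-H^{\mathrm{LOCC}}_{\min}(X|E^kF^k)}-P_k\Big|\le k\varepsilon.$$

*Proof.* Alice can run any strategy with each channel use replaced by $\mathcal R$. Conversely, every LOCC measurement is simulated by a strategy. ∎

For $k=1$, the quantity $-\log P_1$ is Gour's extended conditional min-entropy of $\sum_xp_x\Lambda_x\otimes|x\rangle\langle x|$. This dynamic entropy is therefore a limit of static free entropies.

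We now compare Theorem 1 with earlier work. In cryptographic terms, $\rho_\Lambda$ is a one-time program [11] made by an honest sender. Broadbent, Gutoski, and Stebila showed that general one-time programs cannot be built from quantum states alone when the receiver is unrestricted. They also showed that ideal one-time memories suffice to build them [12].

Liu constructed one-time memories against receivers who process each qubit separately [13], [14]. He left open both their composition and their security against entangling gates. Other constructions restrict the receiver's circuits [15] or use an oracle [16]. Theorem 1 gives joint security of $k$ programs with arbitrary entangling gates inside each of two laboratories. To our knowledge, this was not known even for classical one-time memories. It does not settle Liu's questions in his own model, because our honest parties also use multiqubit operations.

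### B. Cells and the idea of the proof

For $\theta\in[N]$ and $s\in[q]$, the *box* $\mathcal B_{\theta,s}$ is the classical channel from $[N]$ to $[q]$ that outputs $s$ on input $\theta$ and a uniformly random symbol on every other input. The main step is to realize boxes by states, which we call *cells*.

**Proposition 1.** Let $n,N,q\ge2$ and $w\ge1$ be integers, and let $\delta\in(0,1)$. There are separable states $\tau_{\theta,s}$, on a number of qubits polynomial in $n$ and $\log(Nqw/\delta)$, with the following properties.

1. Given $c\in[N]$, one message from Alice lets Bob sample a distribution within $\ell_1$ distance $\delta$ of $\mathcal B_{\theta,s}(\cdot|c)$.

2. For every finite LOCC protocol $\Psi$ on $n$ cells and a bipartite input of dimension at most $w$, there is a strategy $\Theta$ such that for all $(\theta_j,s_j)_{j\in[n]}$,
$$\Big\|\Psi\Big[\,\cdot\otimes\bigotimes_j\tau_{\theta_j,s_j}\Big]-\Theta\{\mathcal B_{\theta_1,s_1},\dots,\mathcal B_{\theta_n,s_n}\}\Big\|_\diamond\le\delta.$$

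The proof is in Appendix B. Alice holds a random value encoded in the $\theta$th of $N$ mutually unbiased bases. Bob holds $s$, locked by a key consisting of that basis and that value. The first ingredient is Wiesner's conjugate coding [17]. The second is a random locking state of the kind used by Aubrun and Lancien [18].

The simulator queries a box when the transcript makes the corresponding key predictable, an idea familiar from lifting theorems in communication complexity [19]. Two estimates make it work here. Lemma 1 limits how many locks Bob can bias, even by a joint measurement across cells. Lemma 2 bounds the total effect of the bias he creates before a key becomes predictable, for any number of rounds.

The passage from boxes to channels uses known tools. Threshold sharing [20] turns boxes into one-time memories, in the spirit of Crépeau's reduction between forms of oblivious transfer [21]. Port-based teleportation [22], [23] then gives a short substitute for the compiler of [12], at a cost polynomial in $d_0$.

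### C. An obstruction for PPT observers

Bounds on LOCC are often proved by passing to PPT measurements. That method cannot yield Theorem 1.

**Proposition 2.** Let $d_0=d_1=k=2$ and $\varepsilon\le1/20$. No encoding has both the retrieval property and the simulation property for all PPT measurements.

*Proof.* For $s\in\{\pm1\}^2$, let $\rho_s$ encode the classical channel $c\mapsto s_c$. Retrieval gives Hermitian operators $T_1,T_2$ with $\|T_c\|_\infty,\|T_c^\Gamma\|_\infty\le1$ and $|\mathrm{tr}[T_c\rho_s]-s_c|\le\varepsilon$. Put

$$T=T_1\otimes T_1+T_1\otimes T_2+T_2\otimes T_1-T_2\otimes T_2.$$

Tsirelson's inequality [24] bounds the norms of both $T$ and $T^\Gamma$ by $2\sqrt2$. Hence $\frac12\big(I\pm T/(2\sqrt2)\big)$ is a PPT measurement. On $\rho_s\otimes\rho_t$, it returns the sign

$$f=\tfrac12(s_1t_1+s_1t_2+s_2t_1-s_2t_2)$$

with probability at least $\frac12+\frac1{2\sqrt2}-\sqrt2\varepsilon$.

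A strategy sees at most one bit of $s$ and one bit of $t$. For uniform $s$ and $t$, the conditional mean of $f$ given two such bits is $\pm\frac12$. The strategy therefore succeeds with probability at most $3/4$. The gap exceeds $\varepsilon/2$, which rules out simulation. ∎

## IV. Universality among Measurement Restrictions

The assignment in Theorem 1 is not linear in $\Lambda$. It nevertheless yields a physical encoding that imposes a chosen restriction on a single copy of an unknown state.

**Theorem 2.** Let $\mathfrak M$ be a nonempty, closed, and convex set of measurements on $S$ with a finite outcome set $Z$. Suppose that $\mathfrak M$ is closed under classical postprocessing from $Z$ to $Z$. For every $\varepsilon\in(0,1)$, there is a channel $\mathcal E$ from $S$ to $EF$, with separable outputs, such that the sets

$$\mathfrak M\qquad\text{and}\qquad\{\mathcal L\circ\mathcal E:\ \mathcal L\text{ is an LOCC measurement with outcomes in }Z\}$$

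are within Hausdorff distance $\varepsilon$ in the diamond norm.

The proof is in Appendix D. It combines Theorem 1 with the nonmalleability of encryption by a random unitary [25]. Authenticated quantum inputs play a similar role in [12]. Equation (1) gives the following consequence.

**Corollary 2.** Fix $S$, a classical system $Z$, and a closed and convex QRT whose free $Z$-outcome measurements on $S$ form a nonempty set closed under postprocessing. For every $\varepsilon\in(0,1)$, there is a channel $\mathcal E$ such that for all quantum-classical states $\rho^{SZ}$,

$$\Big|2^{-H^{\mathrm{LOCC}}_{\min}(Z|EF)_{(\mathcal E\otimes\mathrm{id})[\rho]}}-2^{-H^{\mathcal O}_{\min}(Z|S)_\rho}\Big|\le\varepsilon.$$

Both probabilities are at least $1/|Z|$, so the entropies differ by at most $\varepsilon|Z|/\ln2$.

## V. Axiomatic Characterization of the FCME

### A. An explicit memory

For a single classical memory, we can give an explicit construction that also withstands PPT measurements. Let $N\ge2$, let $q\ge3$ be odd, and let $s\in\mathbb Z_q^N$.

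For each pair of indices $c<c'$ in $[N]$, distribute $m$ independent, uniformly random Bell states. Each has two label bits $a,b$, defined by the eigenvalues $(-1)^a$ of $\hat Z\otimes\hat Z$ and $(-1)^b$ of $\hat X\otimes\hat X$. Assign $a$ to $c$ and $b$ to $c'$. Let $\nu_c$ be the sum modulo $q$ of all bits assigned to $c$, and give Alice the classical string $s+\nu$. Call the resulting state $\sigma_s$.

**Theorem 3.** Let $\varepsilon\in(0,1)$ and $m\ge\frac{q^4}{2}\big(N\ln q+\ln(2/\varepsilon)\big)$.

1. Any chosen entry $s_c$ can be read from $\sigma_s$ without error by single-qubit measurements and classical communication.

2. For every PPT measurement $\{M_z\}$, there are a distribution $p$ on $[N]$ and conditional distributions $k_c$ such that for all $s$,
$$\sum_z\Big|\mathrm{tr}[M_z\sigma_s]-\sum_cp_c\,k_c(z|s_c)\Big|\le\varepsilon.$$

The proof is in Appendix E. The use of Bell labels and partial transposition follows data hiding [7]. The principle that hiding joint parities protects one of two secrets is due to Damgård, Fehr, Salvail, and Schaffner [26].

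### B. Axioms and generalized probabilistic theories

Fix finite sets $X$ and $Z$. For a family $\varrho=(\rho_x)_{x\in X}$ of bipartite states and a function $g:X\times Z\to\mathbb R_+$, define

$$V^{\mathcal O}_\varrho(g)=\max_{\{M_z\}\in\mathcal O}\ \sum_{x,z}g(x,z)\,\mathrm{tr}[M_z\rho_x].$$

When $g$ is a probability distribution, this is $2^{-H^{\mathcal O}_{\min}(Z|EF)}$ for the state $\sum_{x,z}g(x,z)\rho_x\otimes|z\rangle\langle z|$. Thus $V^{\mathcal O}_\varrho$ records the FCME of every $Z$-valued variable correlated with the preparation.

**Theorem 4.** Let $\mathcal O$ be LOCC, SEP, or PPT. A function $V:\mathbb R_+^{X\times Z}\to\mathbb R$ is a pointwise limit of functions $V^{\mathcal O}_\varrho$, with no bound on the dimensions, if and only if it satisfies the following axioms.

1. *Sublinearity:* $V(g+g')\le V(g)+V(g')$, and $V(tg)=tV(g)$ for $t\ge0$.
2. *Monotonicity:* $V(g)\le V(g')$ whenever $g\le g'$.
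3. *Normalization:* $V(g+a)=V(g)+\sum_xa(x)$ whenever $a\ge0$ depends only on $x$.
4. *Postprocessing:* $V(g_f)\le V(g)$ for every $f:Z\to Z$, where $g_f(x,z)=g(x,f(z))$.

If the axioms hold, then for each $\varepsilon>0$ a single family $\varrho$ satisfies $|V^{\mathcal O}_\varrho(g)-V(g)|\le\varepsilon\sum_{x,z}g(x,z)$ for all $g$ and all three classes.

The proof is in Appendix F. The axioms hold for optimal guessing whenever the available measurements can be mixed and postprocessed. They therefore hold for every finite family of states in every GPT, including box world [5]. At the level of guessing probabilities, LOCC observers in ordinary quantum theory can approximate all such families.

### C. Entropic consequences

For an unrestricted quantum observer, the conditional min-entropy controls how many secret bits a public hash function can extract [27]. This fails for the FCME.

**Corollary 3.** Let $1\le\ell\le n$ and $\varepsilon>0$. There are bipartite states $\rho_x$, indexed by $x\in\{0,1\}^n$, such that for uniform $X$,

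$$H^{\mathrm{LOCC}}_{\min}(X|EF)\ge H^{\mathrm{PPT}}_{\min}(X|EF)\ge n-\ell-\varepsilon.$$

Nevertheless, any chosen function $f:\{0,1\}^n\to\{0,1\}^\ell$ of $X$ can be evaluated without error by LOCC.

Taking $\ell=1$, no extractor with a public seed produces even one secret bit from this source when the observer measures after learning the seed. Privacy amplification was already known to fail against certain nonsignaling adversaries [28]. Here the adversary is quantum.

**Corollary 4.** Let $h$ be an integer-valued function on subsets of $[n]$ with $h(\emptyset)=0$ and $0\le h(S\cup\{i\})-h(S)\le1$. Let $X_1,\dots,X_n$ be independent and uniform in $\mathbb F_p$, where $p\ge n$ is prime. For each $\varepsilon>0$, there is bipartite side information such that

$$\big|H^{\mathcal O}_{\min}(X_S|EF)-h(S)\log p\big|\le\varepsilon$$

for all $S\subseteq[n]$ and all $\mathcal O\in\{\mathrm{LOCC},\mathrm{SEP},\mathrm{PPT}\}$.

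Both corollaries are proved in Appendix F. For example, two variables can each have vanishing FCME while their joint FCME is arbitrarily large. Gentle measurement excludes this for unrestricted observers.

## VI. Conclusions and Discussions

### A. Summary of results

Separable states under LOCC can reproduce, to any accuracy, a fixed number of adaptive channel uses. They can also reproduce any closed and convex measurement restriction with finitely many outcomes that respects postprocessing. For classical variables, the guessing probabilities of locally restricted observers obey no closed, dimension-independent constraint beyond those valid in all GPTs.

### B. Open questions and outlook

The locks in Theorem 1 come from Haar-random unitaries. They occupy polynomially many qubits, but we do not know how to implement them with polynomial-size circuits.

The encoding depends on $k$, so our results do not determine rates for a fixed state as the number of copies grows. In particular, they do not settle the questions in [2] on Stein's lemma and asymptotic equipartition.

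Finally, Theorems 2 and 4 concern classical guesses. An axiomatic characterization of the FCME of a quantum system remains to be found.

## Appendix A: Random Locks

Let $\mathsf K=[N]\times[d]$ be the set of *keys*. The following estimate is in the tradition of norm bounds for random matrices with operator coefficients [29].

**Lemma 1.** Let $n,N,q,d\ge2$ and $D=1000\,q(Nqd^2)^n$. There are projective measurements $\{Q^{u,\kappa}_y\}_{y\in[q]}$ on $\mathbb C^D$, indexed by $u\in[d]$ and $\kappa\in\mathsf K$, whose elements have rank $D/q$ and satisfy the following. With $\Delta^{u,\kappa}_y=qQ^{u,\kappa}_y-I$,

$$\Big\|\sum_{\kappa\in\mathsf K^r}x_\kappa\bigotimes_{i=1}^r\Delta^{u_i,\kappa_i}_{y_i}\Big\|_\infty\le K\|x\|_2,\qquad K=2\big(Cq\sqrt{n\log D}\big)^n,\tag{2}$$

for all $1\le r\le n$, all distinct $u_1,\dots,u_r$, all $y\in[q]^r$, and all real $x$. Here $C\ge1$ is universal.

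*Proof.* We use two published inequalities.

- *Matrix Hoeffding inequality* [30, Thm. 1.3]. If $Y_i$ are independent, centered Hermitian matrices of size $R$ with $\|Y_i\|_\infty\le c_i$, then $\Pr[\|\sum_iY_i\|_\infty\ge t]\le2R\exp(-t^2/(8\sum_ic_i^2))$.
- *Concentration on the unitary group* [31, Thm. 5.17]. If a function $f$ of independent Haar unitaries in $U(D)$ is $L$-Lipschitz for the $\ell_2$ sum of Hilbert–Schmidt distances, then $\Pr[f\ge\mathbb Ef+t]\le\exp(-(D-2)t^2/(24L^2))$.

Obtain each measurement by conjugating a fixed one with an independent Haar unitary. Fix $u$, $y$, and Hermitian matrices $a_\kappa$ of size at most $D^{n-1}$. Put

$$\sigma^2=\sum_\kappa\|a_\kappa\|_\infty^2,\qquad f=\Big\|\sum_\kappa a_\kappa\otimes\Delta^{u,\kappa}_y\Big\|_\infty.$$

The summands are independent and centered, with norms at most $q\|a_\kappa\|_\infty$. The first inequality gives $\mathbb Ef=O(q\sigma\sqrt{n\log D})$. The function $f$ is $2q\sigma$-Lipschitz. The second inequality with $t=q\sigma$ therefore gives

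$$\Pr[f>K_0\sigma]\le e^{-(D-2)/96},\qquad K_0=Cq\sqrt{n\log D}.\tag{3}$$

Now fix $r$, the indices $u_i$ and $y_i$, and a unit vector $x$. Define $Y_0(\kappa_1,\dots,\kappa_r)=x_\kappa$ and

$$Y_i(\kappa_{i+1},\dots,\kappa_r)=\sum_{\kappa_i}Y_{i-1}(\kappa_i,\dots,\kappa_r)\otimes\Delta^{u_i,\kappa_i}_{y_i}.$$

Since the $u_i$ are distinct, $Y_{i-1}$ is independent of the unitaries indexed by $u_i$. Apply (3) conditionally to each $Y_i$ and each value of its arguments. There are at most $n|\mathsf K|^n$ applications. If none fails, then $\sum\|Y_i\|_\infty^2\le K_0^2\sum\|Y_{i-1}\|_\infty^2$, where the sums run over all arguments. Hence $\|Y_r\|_\infty\le K_0^n$.

Take a union bound over $r$, $u$, $y$, and a $\frac12$-net of unit vectors $x$ of size at most $5^{|\mathsf K|^n}$. With $B=(Nqd^2)^n$, the failure probability is at most $n^2B\,5^Be^{-(D-2)/96}<1$. Passing from the net to the sphere costs a factor of two. ∎

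## Appendix B: Proof of Proposition 1

### A. Construction and retrieval

Let $d\ge N$ be a prime, to be chosen at the end. Fix $N$ mutually unbiased bases of $\mathbb C^d$ [32]. For a key $\kappa=(c,\alpha)$, let $P_\kappa$ project onto vector $\alpha$ of basis $c$. Using the locks of Lemma 1, define

$$\tau_{\theta,s}=\frac1d\sum_{u\in[d]}|u\rangle\langle u|\otimes\frac1{dD}\Big(I+\sum_\alpha P_{(\theta,\alpha)}\otimes\Delta^{u,(\theta,\alpha)}_s\Big).\tag{4}$$

Alice holds the system on which $P_{(\theta,\alpha)}$ acts. Bob holds the serial number $u$ and the lock. The bracket equals $q\sum_\alpha P_{(\theta,\alpha)}\otimes Q^{u,(\theta,\alpha)}_s$. It is thus separable and at most $qI$.

To read input $c$, Alice measures basis $c$ and sends $c$ and her outcome $\alpha$. Bob measures $\{Q^{u,(c,\alpha)}_y\}_y$. If $c=\theta$, he obtains $s$. Otherwise, $\alpha$ is uniform and independent of his state. By (2),

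$$\Big\|\frac1d\sum_\alpha\Delta^{u,(c,\alpha)}_y\Big\|_\infty\le\frac K{\sqrt d},$$

so his outcome is within $\ell_1$ distance $K/\sqrt d$ of uniform.

For the simulation, the strategy samples the $n$ serial numbers itself and aborts if two coincide. To *abort* means to output a fixed state. This contributes error at most $n^2/d$. From now on, fix distinct serial numbers $u_j$ and write $\Delta^{j,\kappa}_y$ for $\Delta^{u_j,\kappa}_y$.

### B. The protocol tree

Each node $t$ of the protocol carries an effect $\mathsf A_t\otimes\mathsf B_t$, equal to $I$ at the root. At a move of Alice, the children's operators $\mathsf A_{t'}$ sum to $\mathsf A_t$, while $\mathsf B_t$ is unchanged. Moves of Bob are analogous. We omit nodes with zero effect.

Let $\mu(t)$ be the probability of visiting $t$ when the input and all cells are maximally mixed. Expectations below refer to this random path. For operators $P$ and $\Delta$ on Alice's and Bob's parts of the cells, set

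$$a_t(P)=\frac{\mathrm{tr}[\mathsf A_t(I^{W_1}\otimes P)]}{\mathrm{tr}\,\mathsf A_t},\qquad b_t(\Delta)=\frac{\mathrm{tr}_{\rm cells}[\mathsf B_t(I^{W_2}\otimes\Delta)]}{\mathrm{tr}\,\mathsf B_t}.$$

Both are martingales. The scalar $a_t$ changes only at Alice's moves, and the matrix $b_t$ changes only at Bob's.

For an operator $\Omega$ on the cells, define an operator on $W$ by

$$\mathsf G_t(\Omega)=(dD)^{-n}\,\mathrm{tr}_{\rm cells}[(\mathsf A_t\otimes\mathsf B_t)(I^W\otimes\Omega)].$$

For a leaf $t$, let $\Psi_t(\Omega)$ be the map on $W$ obtained by inserting $\Omega/(dD)^n$ into that branch of the protocol. If $\Omega\ge0$, this map is completely positive with effect $\mathsf G_t(\Omega)$.

For $P\ge0$ and Hermitian $\Delta$, we have

$$\|\mathsf G_t(P\otimes\Delta)\|_\infty\le w\,\mu(t)\,a_t(P)\,\|b_t(\Delta)\|_2.\tag{5}$$

Indeed, this operator is a tensor product. Bound Alice's positive factor by its trace and Bob's factor by its Hilbert–Schmidt norm. At a leaf, the same bound holds for $\|\Psi_t(P\otimes\Delta)\|_\diamond$, because this map is the tensor product of a completely positive map on $W_1$ and a linear functional on $W_2$.

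### C. Listing predictable keys

Set $\eta=d^{-1/5}$ and $L=d^{2/5}$. Write $P^j_\kappa$ for $P_\kappa$ acting on cell $j$.

Along each path we keep an ordered list of pairs $(j,\kappa)$, initially empty. Immediately before each move of Bob, append all unlisted pairs with $a_t(P^j_\kappa)>\eta$, in a fixed order. Record each addition by inserting a *listing node*, which is the only child of its parent and has the same effect. If the additions would make the list longer than $L$, abort the protocol instead.

By the maximal inequality for nonnegative martingales, a given pair ever exceeds $\eta$ with probability at most $1/(d\eta)$. The expected number of such pairs is at most $nN/\eta$. The abort probability under $\mu$ is therefore at most $nN/(\eta L)$. Every actual input to the protocol is at most $wq^n$ times the uniform state. Aborting thus changes the channel by at most $2wq^nnN/(\eta L)$. We work with the modified tree from now on.

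Let $H_j(t)$ be the set of keys listed for cell $j$ up to and including node $t$, and put $\lambda=(1+L/\sqrt d)^{-1}$. The Gram matrix of the listed vectors has off-diagonal entries of modulus at most $d^{-1/2}$. Hence

$$0\le I-\lambda\sum_{\kappa\in H_j(t)}P_\kappa\le I.\tag{6}$$

Replace each cell by its mixture with the uniform state, with weights $\lambda$ and $1-\lambda$. This costs at most $2nL/\sqrt d$. It remains to simulate the channel

$$\widetilde\Psi=\sum_{t\text{ leaf}}\Psi_t(\Omega_*),\qquad\Omega_*=\bigotimes_j\Big(I+\lambda\sum_\alpha P_{(\theta_j,\alpha)}\otimes\Delta^{j,(\theta_j,\alpha)}_{s_j}\Big).\tag{7}$$

### D. The martingale estimate

For nonempty $S\subseteq[n]$, keys $\kappa\in\mathsf K^S$, and symbols $y\in[q]^S$, write

$$P_\kappa=\bigotimes_{j\in S}P^j_{\kappa_j},\qquad\Delta_{\kappa,y}=\bigotimes_{j\in S}\Delta^{j,\kappa_j}_{y_j},$$

with identities on the other cells. Stop each path at the first node at which all pairs $(j,\kappa_j)$ have been listed, or at its leaf if this never happens. Let $\mathcal T_\kappa$ be the set of stopping nodes.

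**Lemma 2.** For every nonempty $S$ and every $y\in[q]^S$,

$$\sum_{\kappa\in\mathsf K^S}\ \sum_{t\in\mathcal T_\kappa}\mu(t)\,a_t(P_\kappa)\,\|b_t(\Delta_{\kappa,y})\|_2\le wK\sqrt{N^n\eta}.$$

*Proof.* Fix $\kappa$, suppress the arguments of $a$ and $b$, and let $T$ be the stopping time. At every move of Bob before $T$, some pair $(j,\kappa_j)$ is unlisted. At such a move, $a_t\le a_t(P^j_{\kappa_j})\le\eta$.

It follows that $(a_t-\eta)\|b_t\|_2^2$ is a supermartingale up to time $T$. At Alice's moves, $b_t$ is fixed and $a_t$ is a martingale. At Bob's moves, $a_t-\eta$ is fixed and nonpositive, while $\|b_t\|_2^2$ is a submartingale. The initial value is zero because $\Delta_{\kappa,y}$ is traceless. Thus

$$\mathbb E\big[a_T\|b_T\|_2^2\big]\le\eta\,\mathbb E\|b_T\|_2^2\le\eta\,\mathbb E\|b_{\rm leaf}\|_2^2.$$

For any state $\beta$ on Bob's systems and any Hermitian $H$ on $W_2$ with $\|H\|_2=1$, duality applied to (2) gives

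$$\sum_\kappa\mathrm{tr}[\beta(H\otimes\Delta_{\kappa,y})]^2\le K^2.$$

Take $\beta=\mathsf B_t/\mathrm{tr}\,\mathsf B_t$ and sum over an orthonormal basis of Hermitian operators $H$. This yields $\sum_\kappa\|b_t(\Delta_{\kappa,y})\|_2^2\le w^2K^2$ at every leaf. Consequently,

$$\sum_\kappa\mathbb E\big[a_T\|b_T\|_2^2\big]\le\eta w^2K^2.$$

Optional stopping also gives $\sum_\kappa\mathbb Ea_T=|\mathsf K|^{|S|}d^{-|S|}\le N^n$. The Cauchy–Schwarz inequality over keys and paths completes the proof. ∎

Put $\delta_0=2^nw^2K\sqrt{N^n\eta}$. This is the bound obtained by combining Lemma 2 with (5) and summing over $S$.

### E. Operators for query histories

A *history* is a sequence $h=((j_1,c_1,y_1),\dots,(j_r,c_r,y_r))$ of queried cells, inputs, and answers, with the $j_i$ distinct. Let $h^-$ be $h$ without its last entry. We write $j\notin h$ if cell $j$ does not occur in $h$.

Let $\mathcal K_t(h)$ be the set of tuples $(\kappa_1,\dots,\kappa_r)$ such that $\kappa_i$ has basis $c_i$ and the pairs $(j_i,\kappa_i)$ occur in the list at $t$, in this order. For the empty history it contains only the empty tuple. Define

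$$\Omega_t(h)=\sum_{\kappa\in\mathcal K_t(h)}\ \bigotimes_{i=1}^r\Big[\lambda P_{\kappa_i}\otimes\big(I+\Delta^{j_i,\kappa_i}_{y_i}\big)\Big]\otimes\bigotimes_{j\notin h}\Big[\Big(I-\lambda\sum_{\kappa'\in H_j(t)}P_{\kappa'}\Big)\otimes I\Big].$$

This operator is positive by (6), and it does not depend on the boxes. Let $\Psi_h=\sum_{t\text{ leaf}}\Psi_t(\Omega_t(h))$, and denote its effect by $G(h)$. We establish two properties of these maps.

**They reproduce the protocol.** For the given boxes, put $\Pr(h)=\prod_i\mathcal B_{\theta_{j_i},s_{j_i}}(y_i|c_i)$. Choosing a history and an element of $\mathcal K_t(h)$ amounts to choosing a set of cells, with a listed key and an answer for each. The order is then fixed by the list. The sum over these choices factorizes over the cells. Since $\sum_y\Delta^{j,\kappa}_y=0$, we obtain

$$\sum_h\Pr(h)\,\Omega_t(h)=\bigotimes_j\Big(I+\lambda\sum_{\alpha:\,(\theta_j,\alpha)\in H_j(t)}P_{(\theta_j,\alpha)}\otimes\Delta^{j,(\theta_j,\alpha)}_{s_j}\Big).$$

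Subtract this from $\Omega_*$. The difference is a sum of distinct terms $\lambda^{|S|}P_\kappa\otimes\Delta_{\kappa,s_S}$ in which at least one pair is unlisted. If $t$ is a leaf, then $t\in\mathcal T_\kappa$ for each such term. Equation (5) and Lemma 2 give

$$\Big\|\widetilde\Psi-\sum_h\Pr(h)\,\Psi_h\Big\|_\diamond\le\delta_0.\tag{8}$$

**They approximately conserve probability at each query.** Let $v$ be a node that lists $(j,\kappa)$, where $\kappa$ has basis $c$, and let $v^-$ be its parent. For $j\notin h$, let $\Omega'_v(h)\ge0$ be $\Omega_{v^-}(h)$ with the factor of cell $j$ replaced by $\lambda P_\kappa\otimes I$. The definition of $\Omega_t(h)$ gives

$$\Omega_v(h)-\Omega_{v^-}(h)=\begin{cases}-\Omega'_v(h)&\text{if }j\notin h,\\ \Omega'_v(h^-)+\Omega''_v(h)&\text{if }h\text{ ends with }(j,c,y)\text{ for some }y,\\ 0&\text{otherwise.}\end{cases}$$

Here $\Omega''_v(h)$ is $\Omega_{v^-}(h^-)$ with the factor of cell $j$ replaced by $\lambda P_\kappa\otimes\Delta^{j,\kappa}_y$.

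For $j\notin h$, define $G(h;j,c)=\sum_v\mathsf G_v(\Omega'_v(h))\ge0$, where the sum runs over the nodes that list a key of basis $c$ for cell $j$.

At an ordinary move, $\Omega_t(h)$ is unchanged and $\mathsf G_t$ is additive over the children. At the root, $\Omega_t(h)$ is $I$ for the empty history and zero for all others. Telescoping over the tree gives

$$G(h)+\sum_{j\notin h,\,c}G(h;j,c)=\begin{cases}I&\text{if }h\text{ is empty},\\ G(h^-;j_r,c_r)+\sum_v\mathsf G_v(\Omega''_v(h))&\text{otherwise.}\end{cases}\tag{9}$$

The last sum runs over the nodes that list a key of basis $c_r$ for cell $j_r$.

To bound that sum, expand the factors $I+\Delta$ in $\Omega''_v(h)$. Group the terms by the set $S\ni j_r$ of cells carrying a factor $\Delta$, and by their keys $\kappa\in\mathsf K^S$. Each group has the form $P\otimes\Delta_{\kappa,y}$, with $y$ fixed by $h$ and $S$. Moreover, $0\le P\le P_\kappa$. This is because the other queried cells contribute a sum of mutually orthogonal projectors, and the unqueried cells contribute the contractions in (6).

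A group can be nonempty only if all its pairs are listed by $v$, with the last listed at $v$. Hence $v\in\mathcal T_\kappa$. Equation (5) and Lemma 2 now give

$$\Big\|\sum_v\mathsf G_v(\Omega''_v(h))\Big\|_\infty\le\delta_0.\tag{10}$$

### F. Constructing the strategy

Set $\xi_{n+1}=0$ and $\xi_r=\delta_0+nN\xi_{r+1}$ for $0\le r\le n$. Then $\delta_0\le\xi_0\le(nN+1)^n\delta_0$. Define

$$\widehat G(h;j,c)=\frac{G(h;j,c)+\xi_{|h|+1}I}{1+\xi_0},\qquad\widehat\Psi_h=\frac{\Psi_h}{1+\xi_0}.$$

Put $R(h)=I$ for the empty history and $R(h)=\widehat G(h^-;j_r,c_r)$ otherwise. By (9) and (10),

$$\widehat\Psi_h^\dagger[I]+\sum_{j\notin h,\,c}\widehat G(h;j,c)\le R(h).\tag{11}$$

The strategy keeps $W$ as its quantum memory. After history $h$, it applies an instrument with the following branches, where inverses are taken on the support.

- It stops, applying the map $\widehat\Psi_h[R(h)^{-1/2}(\cdot)R(h)^{-1/2}]$.
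- It applies the Kraus operator $\widehat G(h;j,c)^{1/2}R(h)^{-1/2}$ and queries box $j$ with input $c$.
- With the remaining probability, it aborts.

Equation (11) shows that this is a valid instrument. By induction, the accumulated Kraus operator on reaching $h$ is $R(h)^{1/2}$. The nonaborting part of the strategy therefore equals $\sum_h\Pr(h)\widehat\Psi_h$.

By (8), this map is within $\delta_0+\xi_0$ of the channel $\widetilde\Psi$. The aborting part consequently has norm at most $\delta_0+\xi_0$. The whole strategy is thus within $4\xi_0$ of $\widetilde\Psi$.

Altogether, the simulation error is at most

$$\frac{n^2}d+\frac{2wq^nnN}{\eta L}+\frac{2nL}{\sqrt d}+4(nN+1)^n\delta_0.$$

Both this quantity and the retrieval error are bounded by $w^2(nNq\log d)^{C'n}d^{-1/10}$ for a universal constant $C'$. They are at most $\delta$ for a prime $d$ with

$$\log d=O\big(n\log(nNq)+\log(w/\delta)\big).$$

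A cell then has $O(n\log(Nqd))$ qubits, as required. ∎

## Appendix C: Proof of Theorem 1

We use port-based teleportation in the following form [23, Cor. II.2]. Given $N$ maximally entangled pairs of local dimension $d_0$, there is a measurement on an input and the first halves of the pairs, with outcome $c\in[N]$. Keeping the second half of pair $c$ implements a channel within diamond distance $4d_0^2/\sqrt N$ of the identity.

**Parameters.** Set

$$N=\lceil256d_0^4/\varepsilon^2\rceil,\qquad\ell=\lceil8\ln(8k/\varepsilon)\rceil,\qquad m=4N\ell.$$

Choose a prime field $\mathbb F$ with $\max\{m,d_1^2\}<|\mathbb F|\le2\max\{m,d_1^2\}$. Identify it with a subset of $[q]$, where $q=\lceil8m|\mathbb F|/\varepsilon\rceil$. Label the $d_1^2$ Weyl unitary channels $\mathcal W_r$ by distinct elements $r\in\mathbb F$.

Apply Proposition 1 with $n=km$, error $\delta=\varepsilon/(4m)$, and input dimension bound $w(d_0d_1)^{kN}$. All sizes are polynomial as claimed.

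**Encoding.** For each $c\in[N]$, choose a uniform Weyl label $r_c$ and give Alice both halves of the *port*

$$(\mathrm{id}\otimes\mathcal W_{r_c}\circ\Lambda)[\varphi_+].$$

Choose a uniform polynomial $f_c$ over $\mathbb F$ of degree less than $3\ell$, subject to $f_c(0)=r_c$. For each $i\in[m]$, choose a uniform $\theta_i\in[N]$ and distribute the cell $\tau_{\theta_i,f_{\theta_i}(i)}$. Apart from the stated constraints, all choices are independent. Their average is $\rho_\Lambda$, which is separable.

**Retrieval.** Alice performs the teleportation measurement and obtains $c$. The parties read all $m$ cells with input $c$, and Bob returns the results. Alice discards the symbols outside $\mathbb F$, interpolates $r_c$, and undoes $\mathcal W_{r_c}$ on the output of port $c$.

With ideal boxes, interpolation can fail only if fewer than $3\ell$ cells have $\theta_i=c$, or if a random symbol falls in $\mathbb F$. The first event has probability at most $e^{-\ell/8}$ by the Chernoff bound. The second has probability at most $m|\mathbb F|/q$. The total error is at most

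$$\frac{4d_0^2}{\sqrt N}+m\delta+2e^{-\ell/8}+\frac{2m|\mathbb F|}q\le\varepsilon.$$

**Simulation.** First suppose that $\Psi$ is a finite protocol. We make three replacements.

*From cells to boxes.* Regard all ports as part of the input. Proposition 1 replaces $\Psi$ by a strategy that queries each box at most once, with error $\delta$. The same strategy works for all values of the random choices in the encodings.

*From boxes to one label per program.* Call a query to box $i$ with input $c$ a *hit for $c$* if $\theta_i=c$. Each query is a hit with probability $1/N$, conditionally on the past. By the Chernoff bound, a given program receives at least $6\ell$ hits with probability at most $e^{-\ell/3}$.

The simulator samples the $\theta_i$ and answers misses uniformly in $[q]$. Within each program, it answers the first $3\ell-1$ hits for each $c$ uniformly in $\mathbb F$. This is their correct distribution for every value of $r_c$. At the next hit for $c$, it requests $r_c$, interpolates $f_c$, and answers from that polynomial thereafter.

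It aborts if a second label of the same program is needed, which requires at least $6\ell$ hits. Hence it requests at most one label per program, at an additional error of $2ke^{-\ell/3}\le\varepsilon/4$.

*From one label to one channel use.* A port and its label can be generated as follows. Prepare $\varphi_+^{PP'}\otimes\varphi_+^{C'C}$, apply $\Lambda$ to $P'$, and perform a Bell measurement on the output and $C'$. By ordinary teleportation, the outcome $r$ is uniform, and $PC$ is left in the state $(\mathrm{id}\otimes\mathcal W_r\circ\Lambda)[\varphi_+]$.

These operations do not act on $PC$. The simulator can postpone them until the label is requested, and omit them if it is never requested. Each $\Lambda_j$ is then used at most once, with no further error.

The total error is at most $\varepsilon/2$. A general LOCC operation is within $\varepsilon/2$ of a finite protocol, which completes the proof. ∎

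## Appendix D: Proof of Theorem 2

Choose a finite $\varepsilon/2$-net $\{\mathcal M_c\}$ in $\mathfrak M$. Add a system $T$ so that $w=\dim(ST)$ satisfies $2/(w^2-1)\le\varepsilon/2$. For a unitary $U$ on $ST$, let $\Lambda_U$ be the channel that reads a classical input $c$ and a quantum input $\sigma$ and returns $\mathcal M_c[\mathrm{tr}_T(U^\dagger\sigma U)]$.

Apply Theorem 1 with $k=1$, input bound $w$, and error $\varepsilon/2$. Define the Haar average

$$\mathcal E[\rho]=\int dU\ U(\rho\otimes\pi^T)U^\dagger\otimes\rho_{\Lambda_U},$$

where Alice holds $ST$. The construction of Appendix C is continuous in $\Lambda$, so this is a well-defined channel. Its outputs are separable.

Retrieval with input $c$ implements $\mathcal M_c$ within $\varepsilon/2$. Every member of $\mathfrak M$ is therefore approximated within $\varepsilon$.

Conversely, any LOCC measurement can be replaced, with error $\varepsilon/2$, by a one-slot strategy independent of $U$. We may assume that the strategy always uses its slot. It first applies an instrument $\{\mathcal P_c\}$ from $ST$ to $ST$ and a memory. It then calls $\Lambda_U$ and measures the memory together with the returned outcome.

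Write $\mathcal U$ for conjugation by $U$. Averaging replaces $\mathcal P_c$ by $\int dU\,(\mathcal U^\dagger\otimes\mathrm{id})\circ\mathcal P_c\circ\mathcal U$. The normalized Choi operator of this map commutes with $\overline U\otimes U\otimes I$ for every $U$. By Schur's lemma it has the form

$$\varphi_+\otimes\xi_c+\frac{I-\varphi_+}{w^2-1}\otimes\zeta_c,$$

where $\xi_c,\zeta_c\ge0$ and $\sum_c\mathrm{tr}[\xi_c+\zeta_c]=1$.

The first term applies the identity to $ST$ and prepares an independent memory state. It gives a postprocessing of $\mathcal M_c$.

The second term applies $(w^2\Pi-\mathrm{id})/(w^2-1)$, where $\Pi$ replaces its input by $\pi$. This channel is within $2/(w^2-1)\le\varepsilon/2$ of $\Pi$. Replacing it by $\Pi$ gives an outcome independent of the input, which is also a postprocessing of $\mathcal M_c$.

By convexity, the resulting measurement belongs to $\mathfrak M$. The total error is at most $\varepsilon$. ∎

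## Appendix E: Proof of Theorem 3

To read $s_c$, the parties measure $\hat Z$ on both qubits of each pair whose bit $a$ is assigned to $c$. They measure $\hat X$ on both qubits of each pair whose bit $b$ is assigned to $c$. This determines $\nu_c$, and hence $s_c$.

For the second claim, let $\omega=e^{2\pi i/q}$ and expand $\sigma_s=\sum_{\chi\in\mathbb Z_q^N}\omega^{\chi\cdot s}\hat\sigma_\chi$. The coefficient $\hat\sigma_\chi$ is a tensor product. Its classical factor is $q^{-N}\sum_y\omega^{-\chi\cdot y}|y\rangle\langle y|$, which has trace norm one. Each Bell pair belonging to $c<c'$ contributes

$$B=\frac14\sum_{a,b}e^{i(a\phi+b\psi)}\Phi_{ab},\qquad\phi=\frac{2\pi\chi_c}q,\quad\psi=\frac{2\pi\chi_{c'}}q,$$

where the $\Phi_{ab}$ are the Bell projectors.

Since $\Phi_{ab}^\Gamma=\frac12I-\Phi_{1-a,1-b}$, the normal operator $B^\Gamma$ has eigenvalues

$$\frac14\Big[\frac12(1+e^{i\phi})(1+e^{i\psi})-e^{i(a\phi+b\psi)}\Big].$$

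Their moduli are $\frac14\sqrt{1\pm t}$, each occurring twice, where $t=\sin\phi\sin\psi$. Therefore

$$\|B^\Gamma\|_1=\tfrac12\big(\sqrt{1+t}+\sqrt{1-t}\big)\le1-t^2/8.$$

Call $\chi$ *joint* if it has at least two nonzero entries. If $\chi_c$ and $\chi_{c'}$ are nonzero, then $|t|\ge\sin^2(\pi/q)\ge4/q^2$, because $q$ is odd. Every joint $\chi$ thus satisfies $\|\hat\sigma_\chi^\Gamma\|_1\le e^{-2m/q^4}$.

Let $\{M_z\}$ be a PPT measurement, and put $\delta_z=\sum_{\chi\text{ joint}}|\mathrm{tr}[M_z\hat\sigma_\chi]|$. The operators $M_z^\Gamma$ also form a measurement, so

$$\delta:=\sum_z\delta_z\le\sum_{\chi\text{ joint}}\|\hat\sigma^\Gamma_\chi\|_1\le q^Ne^{-2m/q^4}\le\varepsilon/2.$$

Let $F_z(s)$ be obtained from $\mathrm{tr}[M_z\sigma_s]$ by deleting the joint Fourier terms and adding $\delta_z$. This function is real, and

$$F_z(s)\ge\mathrm{tr}[M_z\sigma_s]\ge0,\qquad\sum_zF_z(s)=1+\delta.$$

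The equality holds because $\hat\sigma_\chi$ is traceless for $\chi\ne0$.

Each $F_z$ is a sum of functions of single entries, and its minimum is the sum of their minima. By shifting constants among these functions, we can write $F_z(s)=\sum_cf_{z,c}(s_c)$ with every $f_{z,c}\ge0$.

Since $\sum_zF_z$ is constant, each $\sum_zf_{z,c}(s_c)$ is constant. Call it $(1+\delta)p_c$, and set $k_c(z|s_c)=f_{z,c}(s_c)/((1+\delta)p_c)$ whenever $p_c>0$. Then

$$\sum_cp_c\,k_c(z|s_c)=\frac{F_z(s)}{1+\delta}.$$

This distribution is within $\ell_1$ distance $2\delta\le\varepsilon$ of the true one. ∎

## Appendix F: Proofs of the Entropic Characterizations

### A. Proof of Theorem 4

Every $V^{\mathcal O}_\varrho$ satisfies the axioms, and the axioms are preserved under pointwise limits.

Conversely, extend $V$ to all real $g$ by $V(g)=V(g+t)-t|X|$ for a sufficiently large constant $t$. Normalization makes this well defined, and the extension retains all four properties. Being finite and sublinear, it is the support function of the nonempty compact convex set

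$$\mathfrak W=\{W:\langle W,g\rangle\le V(g)\text{ for all }g\}.$$

Monotonicity implies that the entries $W(z|x)$ are nonnegative. Normalization implies that $\sum_zW(z|x)=1$. The postprocessing axiom and convexity imply that $\mathfrak W$ is closed under stochastic postprocessing.

Choose an $\varepsilon$-net $W_1,\dots,W_N$ in $\mathfrak W$ for the maximum over $x$ of the $\ell_1$ distance, repeating an element if necessary so that $N\ge2$. Embed $Z$ in $\mathbb Z_q$ for an odd $q\ge3$. Let $\rho_x$ be the average of the states $\sigma_s$ of Theorem 3, with the entries $s_c$ drawn independently from $W_c(\cdot|x)$.

LOCC implements each $W_c$ exactly. Every PPT measurement is within $\varepsilon$ of a mixture of postprocessings of the $W_c$, and such a mixture belongs to $\mathfrak W$. These two facts give the lower and upper bounds on $V^{\mathcal O}_\varrho(g)$ for all three classes. ∎

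### B. Proof of Corollary 3

Index the entries of the memory by all functions $f:\{0,1\}^n\to\{0,1\}^\ell$, and store $s_f=f(x)$, using $q=2^\ell+1$. Any chosen entry can be read without error.

A single entry takes at most $2^\ell$ values, so it allows $X$ to be guessed with probability at most $2^{\ell-n}$. The same bound holds for a random choice of entry. Theorem 3, applied with sufficiently small error, gives the claimed entropy bound. ∎

### C. Proof of Corollary 4

Fix distinct $\xi_1,\dots,\xi_n\in\mathbb F_p$. Index the entries of the memory by subsets $T\subseteq[n]$, take $q$ odd and sufficiently large, and store

$$s_T=\Big(\sum_{i\in T}\xi_i^{\,e}x_i\Big)_{0\le e<|T|-h(T)}.$$

These are Vandermonde parity checks, so their kernel in $\mathbb F_p^T$ is a maximum distance separable code of dimension $h(T)$. Given $s_T$, the variable $X_S$ is therefore uniform on an affine space of dimension

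$$|S\setminus T|+\min\{|S\cap T|,h(T)\}.$$

This dimension is at least $h(S)$, because $|S|\ge h(S)$ and $|S\setminus T|+h(T)\ge h(S\cup T)\ge h(S)$. It equals $h(S)$ when $T=S$.

The best probability of guessing $X_S$ from one entry is thus $p^{-h(S)}$. Theorem 3, applied with sufficiently small error, completes the proof. ∎
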